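\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\bE{\mathbb E}
\def\bP{\mathbb P}
\def\bC{\mathbb C}
\def\bN{\mathbb N}
\def\cB{\mathcal B}
\def\cF{\mathcal F}
\def\cH{\mathcal H}
\def\cJ{\mathcal J}
\def\cK{\mathcal K}
\def\cU{\mathcal U}
\def\cW{\mathcal W}
\def\fa{\mathfrak a}
\def\fH{\mathfrak H}
\def\one{\mathbf 1}
\def\spec{\mathrm{sp}}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}

\title[Edge statistics of tensor GUE Hamiltonians]{Airy sums and condensation at the spectral edge of tensor GUE Hamiltonians with on-site fields and moderate couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

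\begin{abstract}
Consider a fixed finite quantum spin system with a GUE field on every site and independent GUE interactions on arbitrary sets of sites. We determine its extreme eigenvalues on the scale of their spacing as the local dimension tends to infinity. The couplings must satisfy an explicit bound, which depends neither on the dimension nor on the number of sites, and which holds for the nearest neighbor chain with all coefficients equal to one. The limiting point process consists of all weighted sums of points of independent Airy processes, one for each site. In particular, the ground state energy fluctuates like a weighted sum of independent Tracy--Widom variables. The extreme eigenvectors condense: at every site they give asymptotic weight at least $5/9$ to a single eigenvector of the field.
\end{abstract}

\maketitle

\section{Introduction and statement of main result}

\subsection{Motivating considerations}

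A natural model of a generic local Hamiltonian is a sum of independent GUE matrices, each acting on a few legs of $(\bC^N)^{\otimes m}$. Models of this kind were studied at large $N$ by Morampudi and Laumann \cite{ML}; see also \cite{PKPIR}. Their limiting distribution is described by $\varepsilon$-freeness \cite{CC}. Collins and Yuan \cite{CY} proved strong convergence when each term acts on more than half of the legs. Chen, Garza-Vargas and van Handel \cite[Theorem 9.8]{CGV} then proved it for arbitrary supports. Hence the ground state energy converges, and its limit has been estimated in \cite{CYZZ,CM}.

These results locate the edge of the spectrum. They do not give the fluctuations of the ground state energy, the spectral gap, or the ground state itself. For one GUE matrix, the eigenvalues at the edge form the Airy process \cite{TW}, and the eigenvectors have no preferred direction. One might expect the same of a connected system whose couplings are of order one.

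We show that the answer is different for Hamiltonians which have a term on each single site and whose couplings obey an explicit bound. Every site keeps its own Airy process, and the energies add. The interactions only shift the edge and multiply the contribution of each site by a constant. This is far outside the range of ordinary perturbation theory, because the interactions have norm of order one while the unperturbed levels at the edge are at distance of order $N^{-2/3}$. To our knowledge, edge statistics had not been determined for such a model on a lattice of arbitrary fixed size with couplings of order one.

The reason is as follows. An interaction applied to a product of edge eigenvectors randomizes at least two sites. If $\mu$ is the semicircle law on $[-2,2]$, the squared norm of the resulting correction is governed by
\begin{equation}\label{eq-theta}
 \theta=\iint\frac{d\mu(a)\,d\mu(a')}{(4-a-a')^2}.
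\end{equation}
This integral is finite and rather small, although its analogue for one site diverges.

The closest earlier work is that of Lee and Schnelli \cite{LS}. They add one full Wigner matrix to an i.i.d.\ diagonal matrix whose density vanishes quickly at its edge. Below a critical strength of the Wigner matrix, given by an integral like \eqref{eq-theta}, the extreme eigenvalues follow the extreme diagonal entries and the eigenvectors are partially localized. Cartwright \cite{Ca} found a related phenomenon for random walks on free products. Both settings reduce to scalar equations. Here some interactions commute and others overlap, and we have no such equation. Moreover, for two-body interactions there are only $O(N^4)$ random parameters in a space of dimension $N^m$.

\subsection{Statement of the results and organization}

Let $\cJ$ be a collection of subsets of $[m]$, called \emph{supports}, each with at least two elements. Let $t_J>0$ for $J\in\cJ$. On $(\bC^N)^{\otimes m}$ consider
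\begin{equation}\label{eq-model}
 H_N=\sum_{x=1}^mX_x+\sum_{J\in\cJ}t_JX_J .
\end{equation}
The field $X_x$ is a GUE matrix on the leg $x$, and the interaction $X_J$ is a GUE matrix on the legs in $J$. Each acts as the identity on the other legs. They are independent, and the entries of a GUE matrix of size $n$ have variance $1/n$. We assume that, whenever two distinct sites $x,y$ lie in a common support,
\begin{equation}\label{eq-hyp}
 \sum_{J\ni x,\ J\not\ni y}t_J^2\le1
 \qquad\text{and}\qquad
 \sum_{J\supseteq\{x,y\}}t_J^2\le1 .
\end{equation}
This holds if $\sum_{J\ni x}t_J^2\le1$ for all $x$. It also holds if $\cJ$ is the edge set of a graph of maximal degree $\Delta\ge2$ and $t_J\le(\Delta-1)^{-1/2}$. It implies $\sum_{J\ni x}t_J^2\le2$.

Throughout, $m$, $\cJ$ and $(t_J)$ are fixed and $N\to\infty$. Let $E_1\ge E_2\ge\cdots$ be the eigenvalues of $H_N$, with orthonormal eigenvectors $\varphi_1,\varphi_2,\dots$. Since $-H_N$ and $H_N$ have the same law, we work at the upper edge and call $\varphi_1$ the ground state. Let $\lambda^x_1>\dots>\lambda^x_N$ be the eigenvalues of the $N\times N$ matrix $X_x$, with unit eigenvectors $v^x_j$. For $i\in[N]^m$, put $v_i=v^1_{i_1}\otimes\dots\otimes v^m_{i_m}$.

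\begin{theorem}\label{Thm-1}
Assume \eqref{eq-hyp}. There are constants $E_*$ and $Z_1,\dots,Z_m\in[5/9,1]$, depending only on the supports and the couplings, with the following property. Let $i(k)\in[N]^m$ be the multi-index at which $\sum_xZ_x\lambda^x_{i_x}$ takes its $k$-th largest value. Then for every fixed $k$,
\[
 N^{2/3}\Big(E_k-E_*-\sum_{x=1}^mZ_x\big(\lambda^x_{i_x(k)}-2\big)\Big)\longrightarrow0
 \quad\text{in probability.}
\]
\end{theorem}

The constants are defined by the ground state of an explicit operator, in \eqref{eq-Estar} and \eqref{eq-Z}.

\begin{corollary}\label{Coro-1}
Assume \eqref{eq-hyp}, and let $\fa^x_1>\fa^x_2>\cdots$, $x\in[m]$, be independent Airy point processes. The finite dimensional distributions of $(N^{2/3}(E_k-E_*))_{k\ge1}$ converge to those of the decreasing rearrangement of
\[
 \big\{Z_1\fa^1_{i_1}+\dots+Z_m\fa^m_{i_m}:\ i\in\bN^m\big\}.
\]
In particular, in distribution,
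\[
 N^{2/3}(E_1-E_*)\to\sum_xZ_x\fa_1^x,
 \qquad
 N^{2/3}(E_1-E_2)\to\min_xZ_x(\fa^x_1-\fa^x_2).
\]
\end{corollary}

For example, take $H_N=\sum_x(X_x+X_{\{x,x+1\}})$ on a ring of any length $m\ge3$. The $Z_x$ are equal by symmetry. Thus the limiting law of the ground state energy is, up to a factor in $[5/9,1]$, that of a sum of $m$ i.i.d.\ Tracy--Widom variables.

The multi-index $i(k)$ can also be read from the eigenvector. Let $P^x_j$ be the projection onto $v^x_j$ on the leg $x$, tensored with the identity on the other legs.

\begin{theorem}\label{Thm-2}
Assume \eqref{eq-hyp}. There is a constant $Z>0$, depending only on the supports and the couplings, such that for all fixed $k,l,j$ and $x$, in probability,
\[
 \la\varphi_k,P^x_j\varphi_k\ra-Z_x\one\{i_x(k)=j\}\longrightarrow0,
 \qquad
 |\la v_{i(l)},\varphi_k\ra|^2\longrightarrow Z\,\one\{k=l\}.
\]
\end{theorem}

Consequently the min-entropy of entanglement of $\varphi_k$ across any bipartition of the sites is at most $\log(1/Z)+o(1)$ in probability. For a uniformly distributed vector it is of order $\log N$.

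Section \ref{sec-prelim} introduces the limiting operator and collects facts on Gaussian matrices. Section \ref{sec-limit} shows that this operator has an eigenvector at the very top of its spectrum and develops perturbation theory around it. Theorem \ref{Thm-1} is proved in Section \ref{sec-proof1} and Theorem \ref{Thm-2} in Section \ref{sec-proof2}. Section \ref{sec-open} lists some questions.

\section{Preliminaries}\label{sec-prelim}

We write $\delta=N^{-2/3}$. Constants $C$ may depend on the fixed data, but never on $N$. Let $\gamma:[0,1]\to[-2,2]$ be the decreasing function defined by $\mu([\gamma(u),2])=u$. We repeatedly use the following fact: if $K$ is positive and invertible, $e$ is a projection and $K\ge de$ with $d>0$, then $eK^{-1}e\le d^{-1}e$.

\subsection{Heaps and the limiting operator}

Let $\cW$ be the monoid generated by $\cJ$, with the relations $JJ'=J'J$ for disjoint supports. Its elements are \emph{heaps} \cite{Vi}. A heap is a partially ordered set of pieces, each with a support, and the pieces containing a given site are totally ordered. Left multiplication puts pieces on top. Let $n_x$ be the number of pieces containing $x$. We call $(n_x)_{x\in[m]}$ the \emph{profile} of the heap.

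Give every piece one label in $[0,1]$ for each of its sites. With Lebesgue measure on the labels, set
\[
 \cF=\bigoplus_{w\in\cW}L^2(\text{labellings of }w),
 \qquad \cH=L^2([0,1]^m)\otimes\cF .
\]
The $m$ extra variables in $\cH$ are the \emph{base labels}. The vector $\Omega\in\cF$ is the empty heap. Let $e_x$ be the projection onto $\{n_x=0\}$, and let $e_J=\prod_{x\in J}e_x$. The \emph{top label} $u_x$ is the label at $x$ of the highest piece containing $x$. On $\cH$, it is the base label if there is no such piece. The isometry $\ell_J$ puts a piece $J$ on top, and its output is constant in the new labels. The limiting operator is
\[
 h=\sum_x\gamma(u_x)+\sum_Jt_J(\ell_J+\ell_J^*)\qquad\text{on }\cH .
\]
It is the direct integral over the base labels of the operators
\[
 h(a)=\sum_x\big(a_xe_x+\gamma(u_x)(1-e_x)\big)+\sum_Jt_J(\ell_J+\ell_J^*)\qquad\text{on }\cF ,
\]
where $a_x\in[-2,2]$ is the value of $\gamma$ at the base label of $x$. These are continuous and increasing in $a$. Hence, with $h_*=h(2,\dots,2)$,
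\begin{equation}\label{eq-Estar}
 E_*:=\max\spec(h)=\max\spec(h_*),
 \qquad
 E_*-h(a)\ge\sum_x(2-a_x)e_x .
\end{equation}

For $\chi\in\cF$, let $L(\chi)$ be the operator on $\cH$ that stacks $\chi$ on top of a vector, by multiplying the heaps and taking the tensor product of the functions of the labels. Let $\chi_n$ be the component of $\chi$ with profile $n$.

\begin{lemma}\label{lem-stack}
If $\chi,\chi'$ are supported on the same profile, then $L(\chi)^*L(\chi')=\la\chi,\chi'\ra$. In general $\|L(\chi)\|\le\sum_n\|\chi_n\|$. When this sum is finite and $f$ is bounded,
\begin{equation}\label{eq-stack}
\begin{gathered}
 f(u_x)L(\chi)=L\big(f(u_x)(1-e_x)\chi\big)+L(e_x\chi)f(u_x),\\
 \ell_JL(\chi)=L(\ell_J\chi),\qquad
 \ell_J^*L(\chi)=L(\ell_J^*\chi)+L(e_J\chi)\ell_J^* .
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
A product $ww'$ and the profile of $w$ determine $w$ and $w'$. This gives the first two claims. The top label of $ww'$ at $x$ comes from $w$ unless $w$ avoids $x$. A maximal piece $J$ of $ww'$ is either maximal in $w$, or is maximal in $w'$ with $w$ avoiding $J$. These observations give \eqref{eq-stack}.
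\end{proof}

We shall use the following \emph{pyramid decomposition}. Fix $x$ and $n\ge1$. A heap with $n_x\ge n$ factors uniquely as $wp$, where the pyramid $p$ consists of the $n$-th piece from the bottom at $x$, called the apex, and of all pieces below the apex. The heap $w$ is arbitrary. So the subspace $\{n_x\ge n\}$ of $\cH$, or of $\cF$, is a direct integral of copies of $\cF$ over the labelled pyramids and any base labels.

The apex is the only maximal piece of $p$, and removing it leaves this subspace. Therefore the compression of $h$, or of any $h(a)$, to $\{n_x\ge n\}$ acts in each copy as some $h(a')$. Here $a'_y$ is the value of $\gamma$ at the top label of $p$ at $y$, and is the original base value if $p$ avoids $y$. The subspace $\{n_x=n\}$ corresponds to the range of $e_x$ in each copy.

\subsection{The spectra of the fields}

Given real numbers $\lambda^x_j$, $j\in[N]$, put
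\[
 r^x_N(u)=\delta^{-1}\big(\lambda^x_{\lceil Nu\rceil}-\gamma(u)\big),\qquad 0<u\le1 .
\]

\begin{definition}
A deterministic sequence of spectra $(\lambda^x_j)$, indexed by $N$, is \emph{admissible} if for every $x$ we have $|r^x_N|\le C_0$ for a constant $C_0$, $r^x_N\to0$ in $L^2[0,1]$, and $\delta^{-1}(\lambda^x_j-2)$ has a limit $\fa^x_j$ for every $j$. The numbers $\lambda_j^x$ need not be ordered.
\end{definition}

For admissible spectra, $\delta^{-1}(\lambda^x_j-2)\le C_0-j^{2/3}/C$. Hence the $k$-th largest value of a sum such as $\sum_xZ_x\delta^{-1}(\lambda^x_{i_x}-2)$, with positive weights, converges to the $k$-th largest value of $\sum_xZ_x\fa^x_{i_x}$.

\begin{lemma}\label{lem-rigid}
Every sequence of dimensions has a subsequence along which the spectra of $X_1,\dots,X_m$ can be realized on one probability space so that they are almost surely admissible. The limits $(\fa^x_j)_j$ are independent Airy processes.
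\end{lemma}

\begin{proof}
We use a standard counting argument; compare \cite{Da}. Put $\hat\jmath=\min(j,N+1-j)$. The number $\mathcal N_j$ of eigenvalues of a GUE matrix above $\gamma(j/N)$ is a sum of independent Bernoulli variables. Its mean is $j+O(1)$ by \cite{GT}, and its variance is $O(\log(1+\hat\jmath))$ by \cite{Gu}. Bernstein's inequality and a union bound show that $\max_j\hat\jmath^{-1/6}|\mathcal N_j-j|$ is tight. The spacing of the points $\gamma(j/N)$ is of order $\delta\hat\jmath^{-1/3}$, and the two extreme eigenvalues are within $O(\delta)$ of $\pm2$ in probability. It follows that
\[
 \max_j\ \sup_{\lceil Nu\rceil=j}\ \hat\jmath^{1/6}|r^x_N(u)|
\]
is tight. The rescaled largest eigenvalues converge jointly to the Airy process \cite{TW}. Skorokhod's representation theorem, applied along a subsequence to these variables together, proves the lemma.
\end{proof}

\subsection{Gaussian matrices on Fock space}

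For each $J$ and $I,I'\in[N]^J$, take a bosonic mode with creation operator $\mathsf b^*(J,I,I')$. A \emph{particle} in this mode has support $J$, \emph{source} $I$ and \emph{target} $I'$. Let $\cB$ be the tensor product of $(\bC^N)^{\otimes m}$ with the Fock space of these modes. It has an orthonormal basis of \emph{states}. A state consists of \emph{current labels} $i\in[N]^m$ and a finite multiset of particles. Put
\[
 A_{J,I'}=N^{-|J|/2}\sum_I|I'\ra\la I|\otimes\mathsf b^*(J,I,I'),
 \qquad A_J=\sum_{I'}A_{J,I'} .
\]
The entries of $A_J+A_J^*$ commute, and in the vacuum they have the law of the entries of $X_J$. Let $\cB_R$ be the span of the states with at most $R$ particles.

\begin{lemma}\label{lem-boson}
For fixed $J$, the operators $A_{J,I'}$ have orthogonal ranges. If $k_{J,I'}$ counts the particles with support $J$ and target $I'$, then
\[
 A_{J,I'}^*A_{J,I'}\le N^{-|J|}(1+k_{J,I'}).
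\]
In particular, $A_J^*A_J\le1+R/N^2$ on $\cB_R$.
\end{lemma}

\begin{proof}
In the range of $A_{J,I'}$ the current labels on $J$ are $I'$. By the commutation relations,
\[
 N^{|J|}A_{J,I'}^*A_{J,I'}=1+\sum_{I,K}|I\ra\la K|\otimes\mathsf b^*(J,K,I')\,\mathsf b(J,I,I').
\]
The last operator is a sum, over the particles with support $J$ and target $I'$, of the unitary that exchanges the source of the particle with the current labels on $J$.
\end{proof}

\section{The ground state of the limiting operator}\label{sec-limit}

We assume \eqref{eq-hyp} from now on.

\subsection{A resolvent bound up to the edge}

\begin{lemma}\label{lem-theta}
The integral \eqref{eq-theta} satisfies $\theta<6/41$.
\end{lemma}

\begin{proof}
The moment of order $2n$ of $\mu*\mu$ is $C_nC_{n+1}$, where $C_n$ are the Catalan numbers. Hence $16\theta=\sum_{n\ge0}(2n+1)C_nC_{n+1}16^{-n}$. We have $C_n\le4^n/((n+1)\sqrt{\pi n})$ and $C_{n+1}=2(2n+1)C_n/(n+2)$. So the $n$-th term is at most $8/(\pi n(n+2))$. Using this for $n\ge3$ gives
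\[
 16\theta\le1+\frac38+\frac{25}{128}+\frac7{3\pi}<2.32<\frac{96}{41}.\qedhere
\]
\end{proof}

For $E>E_*$, define
\[
 \Lambda(E)=\sup\ (4-a_x-a_y)^2\,\big\|(E-h(a))^{-1}e_xe_y\big\|^2 .
\]
The supremum is over $a\in[-2,2]^m$ and over distinct sites $x,y$ in a common support.

Fix a site $x$. Let $P_n$ be the projection onto $\{n_x=n\}$. Let $G_n$ be the inverse of the compression of $E-h$ to $\{n_x\ge n\}$. We use the same notation when $h$ is replaced by $h(a)$. For $J\ni x$ and $n\ge1$, we claim that
\begin{equation}\label{eq-cone}
 \|G_n\ell_JP_{n-1}\|^2\le\theta\Lambda(E).
\end{equation}
Choose $y\in J\setminus\{x\}$. In the pyramid decomposition, the components of $\ell_JP_{n-1}\phi$ lie in the range of $e_xe_y$ and do not depend on the labels of the apex. Apply the definition of $\Lambda$ in each component and integrate over the labels of the apex at $x$ and $y$. This proves \eqref{eq-cone}. Different supports $J$ give different apexes, so the operators in \eqref{eq-cone} have orthogonal ranges.

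\begin{lemma}\label{lem-boot}
For all $E>E_*$, we have $\theta\Lambda(E)<2/5$.
\end{lemma}

\begin{proof}
The function $\Lambda$ is continuous on $(E_*,\infty)$ and vanishes at infinity. By Lemma \ref{lem-theta}, it suffices to show that $\theta\Lambda(E)\le2/5$ implies $\Lambda(E)\le41/15$.

Let $\phi=(E-h(a))^{-1}\xi$, where $\xi=e_xe_y\xi$ is a unit vector. Set $p=\|e_xe_y\phi\|^2$. By \eqref{eq-Estar},
\begin{equation}\label{eq-p}
 (4-a_x-a_y)^2p\le1 .
\end{equation}
Since $(1-e_x)\xi=0$, we have
\begin{equation}\label{eq-pull}
 (1-e_x)\phi=\sum_{J\ni x}t_JG_1\ell_Je_x\phi .
\end{equation}
The term $J$ is the part of $\phi$ on heaps whose lowest piece at $x$ has support $J$.

Let $p_0$ be the squared norm of the part of $\phi$ on heaps in which one piece is lowest at both $x$ and $y$. This part is $\sum_{J\supseteq\{x,y\}}t_JG_1\ell_Je_xe_y\phi$. Hence $p_0\le\frac25p$ by \eqref{eq-hyp} and \eqref{eq-cone}.

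Let $p_x$ be the squared norm of the part on heaps whose lowest piece at $x$ exists and does not contain $y$. Define $p_y$ symmetrically. By \eqref{eq-hyp}, \eqref{eq-cone} and \eqref{eq-pull},
\[
 p_x\le\tfrac25\|e_x\phi\|^2\le\tfrac25\big(\|\phi\|^2-p_0-p_x\big).
\]
So $p_x\le\frac27(\|\phi\|^2-p_0)$, and the same holds for $p_y$. The four classes of heaps cover $\cW$, so $\|\phi\|^2-p_0\le p+p_x+p_y$. Therefore
\[
 \|\phi\|^2\le\tfrac73p+p_0\le\tfrac{41}{15}p ,
\]
and \eqref{eq-p} finishes the proof.
\end{proof}

Identity \eqref{eq-pull} plays the role that the pull-through formula plays for ground states of massless quantum fields \cite{BFS}. The factorization in the next proof is an operator version of the usual decomposition of Green functions on trees \cite{Wo}. Write $\kappa_x=2-\gamma(u_x)$, and
\[
 \theta_\epsilon=\int_0^\epsilon\!\!\int_0^1\frac{du'\,du}{(4-\gamma(u)-\gamma(u'))^2}.
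\]
Note that $\theta_\epsilon\to0$ as $\epsilon\to0$.

\begin{lemma}\label{lem-factor}
For every site $x$ and $E>E_*$,
\begin{equation}\label{eq-weight}
 \big\|e^{n_x/10}(E-h)^{-1}e^{-n_x/10}\big\|\le\frac C{E-E_*}.
\end{equation}
For all sufficiently small $\epsilon>0$ and all $\phi\in\cH$,
\begin{equation}\label{eq-small}
 \|\phi\|\le C\|\one\{u_x\le\epsilon\}\phi\|+C_\epsilon\|(E_*-h)\phi\| .
\end{equation}
The constant $C$ is independent of $E$ and $\epsilon$.
\end{lemma}

\begin{proof}
Write $h=h'+B+B^*$, where $B=\sum_{J\ni x}t_J\ell_J$ and $h'$ preserves $n_x$. Put $M=\sum_{n\ge0}P_nG_nP_n$ and $U=MB$. Schur's complement formula gives $M^{-1}=E-h'-B^*MB$, that is,
\begin{equation}\label{eq-factor}
 E-h=(1-U^*)M^{-1}(1-U).
\end{equation}
The operator $U$ raises $n_x$ by one. By \eqref{eq-cone} and Lemma \ref{lem-boot}, $\|U\|^2\le4/5$. Since $\|M\|\le(E-E_*)^{-1}$ and $e^{1/10}\sqrt{4/5}<1$, inverting \eqref{eq-factor} gives \eqref{eq-weight}.

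By the pyramid decomposition and \eqref{eq-Estar}, $M$ commutes with $\kappa_x$ and $\|\kappa_xM\|\le1$. Thus $\chi=(1-U)\phi$ satisfies
\[
 \|\kappa_x\chi\|\le\|M^{-1}\chi\|\le C\|(E-h)\phi\| .
\]
The proof of \eqref{eq-cone} also gives $\|\one\{u_x\le\epsilon\}U\|^2\le C\theta_\epsilon$. Splitting $\chi$ according to whether $u_x\le\epsilon$, we obtain
\[
 \|\phi\|\le C\|\chi\|\le C\|\one\{u_x\le\epsilon\}\phi\|+C\theta_\epsilon^{1/2}\|\phi\|+C_\epsilon\|(E-h)\phi\| .
\]
Absorb the middle term and let $E\downarrow E_*$.
\end{proof}

\subsection{Approximate ground states}

To describe sequences of approximate eigenvectors, fix a nonprincipal ultrafilter $\cU$ on $\bN$. Let $\fH$ be the Hilbert space ultrapower of $\cH$. Its vectors are bounded sequences $(\phi_N)$, with norm $\lim_\cU\|\phi_N\|$. Bounded sequences of operators act on $\fH$.

Let $Q_x$ be the decreasing limit on $\fH$ of the projections $\one\{u_x\le\epsilon\}$ as $\epsilon\downarrow0$. Put $Q_S=\prod_{x\in S}Q_x$ and $Q=Q_{[m]}$. Every vector of $Q\fH$ has a representative supported on $\{\max_xu_x\le\epsilon_N\}$, with $\lim_\cU\epsilon_N=0$.

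\begin{proposition}\label{prop-ground}
The number $E_*$ is a simple eigenvalue of $h_*$. It has a positive unit eigenvector $\psi$, which satisfies $\sum_n\|\psi_n\|<\infty$ and
\begin{equation}\label{eq-Z}
 Z_x:=\|e_x\psi\|^2\ge\tfrac59,\qquad Z:=|\la\Omega,\psi\ra|^2>0 .
\end{equation}
The map $\chi\otimes\xi\mapsto L(\chi)\xi$ embeds $\cF\otimes Q\fH$ isometrically in $\fH$, and the kernel of $E_*-h$ in $\fH$ is $\psi\otimes Q\fH$.
\end{proposition}

\begin{proof}
At first let $\chi$ range over vectors supported on finitely many heaps. The first identity in \eqref{eq-stack} gives
\begin{equation}\label{eq-Q}
 Q_xL(\chi)=L(e_x\chi)Q_x .
\end{equation}
In particular $\ell_J^*Q_x=0$ if $x\in J$, and $Q_x$ commutes with $\ell_J$ otherwise. Let $\cK_S$ be the closed span of the spaces $L(\chi)Q_S\fH$. These spaces decrease with $S$, and $\cK_\emptyset=\fH$. By \eqref{eq-stack}, they reduce $h$.

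Suppose that $\phi\in\cK_S$ and $h\phi=E_*\phi$. Let $\phi'$ be its component orthogonal to $\cK_{S\cup\{x\}}$. Then $\phi'\in\cK_S$ and $h\phi'=E_*\phi'$. By \eqref{eq-Q}, $Q_x\phi'\in\cK_{S\cup\{x\}}$, so $\|Q_x\phi'\|^2=\la\phi',Q_x\phi'\ra=0$. Now \eqref{eq-small} gives $\phi'=0$. By induction on $S$, the kernel of $E_*-h$ lies in $\cK_{[m]}$.

Next let $\xi,\xi'\in Q\fH$, and let $\chi,\chi'$ have profiles $n,n'$. If $n=n'$, Lemma \ref{lem-stack} gives
\[
 \la L(\chi)\xi,L(\chi')\xi'\ra=\la\chi,\chi'\ra\la\xi,\xi'\ra .
\]
Otherwise, say $n_x<n_x'$, and consider the $(n_x+1)$-th label from the top at $x$. It is at most $\epsilon_N$ in $L(\chi)\xi_N$. In $L(\chi')\xi'_N$ it is a variable of the fixed square integrable function $\chi'$. So the inner product vanishes in the limit. This identifies $\cK_{[m]}$ with $\cF\otimes Q\fH$. By \eqref{eq-stack}, $h$ acts there as $h_*\otimes1$.

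Since $E_*\in\spec(h)$, the kernel of $E_*-h$ in $\fH$ is nonzero. Hence $E_*$ is an eigenvalue of $h_*$. The off-diagonal part of $h_*$ preserves positivity, so the modulus of an eigenvector for $E_*$ is again one. By removing pieces, a nonnegative eigenvector has a positive component on $\Omega$. By adding pieces, it is then positive almost everywhere. Thus no such eigenvector is orthogonal to $\Omega$. The eigenvalue is therefore simple, and $Z>0$.

It remains to estimate $\psi$. If some $a_x<2$, then $E_*$ is not an eigenvalue of $h(a)$, because an eigenvector would be a multiple of $\psi$ killed by $e_x$. By the pyramid decomposition, $(E-E_*)G_n\to0$ strongly as $E\downarrow E_*$, for $n\ge1$. The eigenvalue equation gives
\[
 \one\{n_x\ge n\}\psi=\sum_{J\ni x}t_JG_n\ell_JP_{n-1}\psi+(E-E_*)G_n\one\{n_x\ge n\}\psi .
\]
Letting $E\downarrow E_*$, we get $\|\one\{n_x\ge n\}\psi\|^2\le\frac45\|P_{n-1}\psi\|^2$. For $n=1$ this says $Z_x\ge5/9$. By iteration, $\|\psi_n\|$ decays exponentially in $\max_xn_x$, so it is summable over the profiles.
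\end{proof}

\subsection{Perturbations of size $N^{-2/3}$}

Fix admissible spectra and real numbers $c_i$, $i\in\bN^m$, of which only finitely many are nonzero. Put
\[
 \alpha(i)=\sum_xZ_x\fa^x_{i_x}+Zc_i ,
\]
and let $\alpha_1\ge\alpha_2\ge\cdots$ be the decreasing rearrangement of these numbers. Writing $\lceil Nu\rceil=(\lceil Nu_x\rceil)_x$, define on $\cH$
\[
 \hat h_N=h+\delta V_N,\qquad V_N=\sum_xr^x_N(u_x)+c_{\lceil Nu\rceil}.
\]
Let $\hat h_N(i)$ be the fiber of $\hat h_N$ over base labels in the cell $i\in[N]^m$. The functions that depend on each label $u$ only through $\lceil Nu\rceil$ form a reducing subspace of $\cF$. On it, $\hat h_N(i)$ is a matrix indexed by \emph{discrete heaps}, that is, heaps with labels in $[N]$. Adding or removing a piece $J$ has amplitude $t_JN^{-|J|/2}$. The diagonal entry at a heap with top labels $i'$ is
\begin{equation}\label{eq-D}
 D_N(i')=\sum_x\lambda^x_{i'_x}+\delta c_{i'} .
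\end{equation}

\begin{proposition}\label{prop-pert}
We have $\max\spec(\hat h_N)\le E_*+\delta(\alpha_1+o(1))$. For fixed $i$ and $s>0$,
\begin{equation}\label{eq-zeno}
 \big\la\Omega,e^{s(\hat h_N(i)-E_*)/\delta}\,\Omega\big\ra\longrightarrow Ze^{s\alpha(i)} .
\end{equation}
\end{proposition}

\begin{proof}
Write $\max\spec(\hat h_N)=E_*+\delta\omega_N$. The sequence $\omega_N$ is bounded. Suppose that $\omega=\lim_\cU\omega_N>\alpha_1$ for some $\cU$. Choose unit vectors with
\begin{equation}\label{eq-quasi}
 (E_*-h)\phi_N=\delta(V_N-\omega_N)\phi_N+o(\delta).
\end{equation}
By Proposition \ref{prop-ground}, $(\phi_N)=\psi\otimes\xi$ in $\fH$. Here $\|\xi\|=1$, and we take $\xi_N$ supported on $\{\max_xu_x\le\epsilon_N\}$.

By \eqref{eq-stack}, a bounded sequence $f_N(u_x)$ with $f_N\to0$ in $L^2$ acts on $\cF\otimes Q\fH$ as $e_x\otimes(f_N(u_x))$. This applies to $r_N^x$ and to the indicator of a fixed cell. Hence the compression of $(V_N)$ to $\psi\otimes Q\fH$ is multiplication by
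\[
 V_N^{\rm eff}=\sum_xZ_xr^x_N(u_x)+Zc_{\lceil Nu\rceil}.
\]
The identities \eqref{eq-stack} also give the exact relation
\begin{equation}\label{eq-intertwine}
 (E_*-h)L(\psi)=\sum_xL(e_x\psi)\kappa_x-\sum_Jt_JL(e_J\psi)\ell_J^* .
\end{equation}
Put $g_N=(\delta+\sum_xZ_x\kappa_x)^{-1}$. The functions $\delta g_N$ and $\kappa_xg_N$ are uniformly bounded. Since $|J|\ge2$, we have $\|\ell_J^*g_N\xi_N\|^2\le C\theta_{\epsilon_N}$, which tends to zero along $\cU$. Take the inner product of \eqref{eq-quasi} with $L(\psi)g_N\xi_N$ and use \eqref{eq-intertwine}. In the limit this gives
\[
 \lim_\cU\la\xi_N,F_N\xi_N\ra=0,
 \qquad
 F_N=\frac{\omega+\delta^{-1}\sum_xZ_x\kappa_x-V_N^{\rm eff}}{1+\delta^{-1}\sum_xZ_x\kappa_x}.
\]
On the cell $\lceil Nu\rceil=i$, the numerator equals $\omega-\sum_xZ_x\delta^{-1}(\lambda^x_{i_x}-2)-Zc_i$. This is at least $(\omega-\alpha_1)/2$ for all $i$ and large $N$. The denominator differs from the numerator by a bounded amount. So $F_N$ is bounded below by a positive constant, which is a contradiction.

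For the second claim, note that $V_N^i=\delta^{-1}(\hat h_N(i)-h_*)$ is uniformly bounded. It converges strongly to $V=\sum_x\fa^x_{i_x}e_x+c_i|\Omega\ra\la\Omega|$, and $\la\psi,V\psi\ra=\alpha(i)$. For $z>0$, the operator $(z+\delta^{-1}(E_*-h_*))^{-1}$ converges strongly to $z^{-1}|\psi\ra\la\psi|$. For large $z$, the Neumann series therefore gives
\[
 \big(z-\delta^{-1}(\hat h_N(i)-E_*)\big)^{-1}\longrightarrow(z-\alpha(i))^{-1}|\psi\ra\la\psi|
 \quad\text{strongly.}
\]
Apply the continuous function $y\mapsto e^{s(z-1/y)}$, extended by $0$ at $y=0$, to obtain \eqref{eq-zeno}.
\end{proof}

\section{Proof of Theorem \ref{Thm-1}}\label{sec-proof1}

Conditionally on the fields, the interactions are still independent GUE matrices in the basis $(v_i)$. So we may treat the spectra of the fields as deterministic. We prove the following statement, which will also yield Theorem \ref{Thm-2}.

\begin{proposition}\label{prop-main}
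Fix admissible spectra and finitely supported numbers $c_i$. Let $D_N$ be the diagonal matrix \eqref{eq-D}, and let $H=D_N+\sum_Jt_JX_J$. For every $k$, the $k$-th largest eigenvalue of $\delta^{-1}(H-E_*)$ converges in probability to $\alpha_k$.
\end{proposition}

The proof has four steps. Let $H^{(R)}$ be the compression of $D_N+\sum_Jt_J(A_J+A_J^*)$ to $\cB_R$. We always take $1\le R\le N$, so $\|H^{(R)}\|\le C$ by Lemma \ref{lem-boson}.

\medskip
{\bf Step 1.} We find copies of $\hat h_N$ inside $H^{(R)}$.

In a given state, a label is \emph{used at $x$} if it is the current label at $x$, or if it occurs at $x$ in the source or target of a particle. In $\cB_R$, at most $2R+1$ labels are used at each site. The creation of a particle $(J,I,I')$ is \emph{fresh at $x\in J$} if $I'_x$ was not used at $x$ before the creation. Write $A_J=\sum_{S\subseteq J}A_J^S$, where $A_J^S$ contains the creations that are fresh exactly at the sites of $S$. Counting the possible targets in Lemma \ref{lem-boson}, we get on $\cB_R$
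\begin{equation}\label{eq-stale}
 \|A_J^S\|^2\le C(R/N)^{|J\setminus S|}.
\end{equation}
Here the terms $k_{J,I'}$ contribute only when $S=\emptyset$, and their sum is at most $R$. Let $H_0^{(R)}$ be the part of $H^{(R)}$ obtained by replacing each $A_J$ by $A_J^J$. Then
\begin{equation}\label{eq-crude}
 \|H^{(R)}-H_0^{(R)}\|\le C\sqrt{R/N}.
\end{equation}

Call a particle \emph{removable} if it can be annihilated by $(A^J_J)^*$. This means that at every site of its support, its target is the current label and occurs in no source and in no other target. Two removable particles have disjoint supports, and the removal of one leaves the other removable. By induction on the number of particles, all maximal sequences of removals from a state end in the same state, its \emph{root}. They differ only by exchanges of consecutive removals with disjoint supports, and all such exchanges are allowed.

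The removed particles therefore form a discrete heap, labelled by their targets. Its maximal pieces are the removable particles. The root and this heap determine the state. Every nonzero entry of $A^J_J$ equals $N^{-|J|/2}$, because the mode being filled was empty. We conclude:
\begin{quote}
$H_0^{(R)}$ is a direct sum over the roots. The summand of a root with current labels $i$ is the compression of $\hat h_N(i)$ to the span of a set of discrete heaps.
\end{quote}
In particular, $H_0^{(R)}\le E_*+\delta(\alpha_1+o(1))$ by Proposition \ref{prop-pert}.

\medskip
{\bf Step 2.} We show that if $R=o(N^{1/3})$, then
\begin{equation}\label{eq-step2}
 H^{(R)}\le E_*+\delta(\alpha_1+o(1)).
\end{equation}
The bound \eqref{eq-crude} is too weak for this. We use instead that a creation which is fresh at some site randomizes that site.

Put $C_1=mC_0+\max_i|c_i|+1$ and $K=E_*+C_1\delta-H_0^{(R)}$. For a site $y$, let $d_j=2+C_0\delta-\lambda^y_j$. Since $d_{\lceil Nu\rceil}\ge2-\gamma(u)$,
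\begin{equation}\label{eq-dj}
 \frac1N\sum_j\frac1{d_j}\le\int\frac{d\mu(a)}{2-a}=1 .
\end{equation}
A comparison of the potentials gives $\hat h_N(i)+d_{i_y}e_y\le h_*+(C_1-1)\delta$. So, in the summand of a root with labels $i$,
\begin{equation}\label{eq-K}
 K\ge\delta+d_{i_y}e_y,\qquad\text{and hence}\qquad e_yK^{-1}e_y\le d_{i_y}^{-1}e_y .
\end{equation}

Let $\emptyset\ne S\ne J$, and choose $y\in S$ and $x\in J\setminus S$. Consider a state produced by $A_J^S$. Its current label at $x$ occurs at least twice among the sources and targets. Hence no sequence of removals removes a particle containing $x$, and the new particle belongs to the root. The current label at $y$ occurs only in the new particle. Hence no particle containing $y$ is ever removed. So the state lies in the range of $e_y$ in its summand, and the label of the root at $y$ is the target $I'_y$.

Let $A$ be the compression of $A_J^S$ to $\cB_R$. We apply \eqref{eq-K}, then Lemma \ref{lem-boson} with $k_{J,I'}=0$, and then \eqref{eq-dj}. This gives
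\[
 A^*K^{-1}A\le\frac{2R+1}N\cdot\frac1N\sum_j\frac1{d_j}\le\frac{3R}N .
\]
For every $\epsilon>0$ we have $A+A^*\le\epsilon K+\epsilon^{-1}A^*K^{-1}A$. The terms with $S=\emptyset$ have norm at most $CR/N$, by \eqref{eq-stale} and $|J|\ge2$. Summing over $J$ and $S$, we get for $0<\epsilon<1$
\[
 H^{(R)}\le H_0^{(R)}+\epsilon K+\frac{CR}{\epsilon N}
 =(1-\epsilon)H_0^{(R)}+\epsilon(E_*+C_1\delta)+\frac{CR}{\epsilon N}.
\]
Since $R/N=o(\delta)$ and $\epsilon$ is arbitrary, \eqref{eq-step2} follows.

\medskip
{\bf Step 3.} We prove the upper bound on the eigenvalues.

A direct polynomial approximation on the scale $\delta$ needs far more than $N^{1/3}$ particles. We bridge the difference by a weighted resolvent estimate in the manner of Combes and Thomas \cite{CT}. Fix $\epsilon>0$ and put
\[
 E'=E_*+\delta(\alpha_1+\epsilon),\quad R=\lceil N^{3/4}\rceil,\quad R'=\lceil N^{0.32}\rceil,\quad
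 q=\lceil N^{0.3}\rceil,\quad\eta=N^{-1/10}.
\]
For an operator $Y$, write $\|Y\|_x=\|e^{n_x/10}Ye^{-n_x/10}\|$. On $\cB_R$, the operator $n_x$ counts the particles containing $x$.

By \eqref{eq-weight} and a Neumann series, $\|(E'+\eta-\hat h_N)^{-1}\|_x\le C/\eta$. The off-diagonal entries of $\hat h_N(i)$ are nonnegative. So, above the spectrum, the resolvent of a compression to a set of discrete heaps is entrywise nonnegative and is dominated by the resolvent of $\hat h_N(i)$. In each summand of Step 1, the two meanings of $n_x$ differ by a constant. Hence $\|(E'+\eta-H_0^{(R)})^{-1}\|_x\le C/\eta$. By \eqref{eq-stale}, $\|H^{(R)}-H_0^{(R)}\|_x\le CN^{-1/8}=o(\eta)$. A second Neumann series gives
\[
 \|Y\|_x\le C,\qquad\text{where }Y=\eta\,(E'+\eta-H^{(R)})^{-1}.
\]
Also $H^{(R)}<E'+\eta$ for large $N$, by \eqref{eq-crude}.

Identify $v_i$ with the state that has labels $i$ and no particles. Let $\nu_i$ be its spectral measure for $H^{(R)}$. Put $\phi=T_q(Y)v_i$, where $T_q$ is the Chebyshev polynomial. The moduli of the coefficients of $T_q$ sum to at most $3^q$, so $\|e^{n_x/10}\phi\|\le C^q$ for every $x$. The component of $\phi$ orthogonal to $\cB_{R'}$ thus has norm at most $C^qe^{-R'/(10m)}$. By Step 2, $H^{(R')}\le E'$ for large $N$. Since $q=o(R')$, it follows that
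\[
 \int(\lambda-E')\,T_q\Big(\frac\eta{E'+\eta-\lambda}\Big)^2d\nu_i(\lambda)
 =\la\phi,(H^{(R)}-E')\phi\ra\le1 .
\]
The part $\lambda\le E'$ contributes at least $-C$, because $|T_q|\le1$ on $[0,1]$. The remaining integrand is nonnegative. Hence, uniformly in $i$ and for every $p$,
\begin{equation}\label{eq-nu}
 \nu_i\big([E'+\epsilon\delta,\infty)\big)\le\frac C{\epsilon\delta\,T_q(1+\epsilon\delta/\eta)^2}=O(N^{-p}).
\end{equation}
The last bound holds because $q\sqrt{\delta/\eta}\ge N^{1/60}$.

We now return to the random matrix $H$. Choose a constant $C_2$ such that $\|H^{(R)}\|\le C_2$ and $\bP(\|H\|>y)\le e^{-N^2y^2/C}$ for $y\ge C_2$. Take a smooth $f$ with
\[
 \one_{[E'+2\epsilon\delta,\infty)}\le f\le\one_{[E'+\epsilon\delta,\infty)},
 \qquad\|f^{(p)}\|_\infty=O(\delta^{-p}).
\]
We have $R\delta\ge N^{1/12}$. By Jackson's theorem, there is a polynomial $g$ of degree at most $R$ with $|f-g|=O(N^{-p})$ on $[-C_2,C_2]$ for every $p$. Outside this interval $|g(y)|\le2(2|y|/C_2)^R$. So the event $\|H\|>C_2$ makes an exponentially small contribution to $\bE\|f(H)-g(H)\|$. A polynomial of degree $R$ creates at most $R$ particles, so $\bE\la v_i,g(H)v_i\ra=\int g\,d\nu_i$. With \eqref{eq-nu}, this gives
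\begin{equation}\label{eq-upper}
 \bP\big(\lambda_{\max}(H)\ge E_*+\delta(\alpha_1+3\epsilon)\big)\le\sum_i\bE\la v_i,f(H)v_i\ra\longrightarrow0 .
\end{equation}

Finally, lower the numbers $c_i$ at the $k-1$ multi-indices with the largest $\alpha(i)$, until the maximum of $\alpha$ equals $\alpha_k$. This changes $H$ by a matrix of rank at most $k-1$. Apply \eqref{eq-upper} to the new matrix. By the min-max principle, the $k$-th eigenvalue of $\delta^{-1}(H-E_*)$ is at most $\alpha_k+o(1)$ in probability.

\medskip
{\bf Step 4.} We prove the lower bound.

Fix $s>0$. Put $\beta=s/\delta$ and $F_{ii'}=\la v_i,e^{\beta(H-E_*)}v_{i'}\ra$. Expand $e^{\beta H}$ in its Dyson series around $D_N$ and apply Wick's formula. Then $\bE F_{ii}$ becomes a sum of nonnegative terms. A term is specified by a closed path of multi-indices, a support for each step, and a pairing of the steps. Paired steps have the same support $J$ and are reverses of each other on $J$. Each pair has weight $t_J^2N^{-|J|}$.

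A closed walk from $\Omega$ on the discrete heaps defines such a term, by pairing the addition of each piece with its removal. Its weight is the weight of the walk in the Dyson series of $\hat h_N(i)$. Different walks give different terms. So \eqref{eq-zeno} implies
\[
 \bE F_{ii}\ge\big\la\Omega,e^{\beta(\hat h_N(i)-E_*)}\Omega\big\ra=Ze^{s\alpha(i)}+o(1).
\]
For $i\ne i'$ we have $\bE F_{ii'}=0$, since the law of $H$ is invariant under diagonal unitaries on each leg.

As a function of the standard Gaussian coordinates of the interactions, $H$ is $C/N$-Lipschitz in operator norm, because $|J|\ge2$. Gaussian concentration and \eqref{eq-upper} give $\bE e^{2\beta(\lambda_{\max}(H)-E_*)}\le C$. By Duhamel's formula and the Gaussian Poincar\'e inequality,
\[
 \mathrm{Var}(F_{ii'})\le C\beta^2N^{-2}\,\bE e^{2\beta(\lambda_{\max}(H)-E_*)}\longrightarrow0 .
\]
Compress $e^{\beta(H-E_*)}$ to the span of the $k$ vectors $v_i$ with the largest $\alpha(i)$. The compression is at least $Ze^{s\alpha_k}-o(1)$ in probability. Hence the $k$-th eigenvalue of $\delta^{-1}(H-E_*)$ is at least $\alpha_k+s^{-1}\log Z-o(1)$ in probability. As $s$ is arbitrary, Proposition \ref{prop-main} is proved.

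\medskip
Theorem \ref{Thm-1} and Corollary \ref{Coro-1} concern only the law of the model for each $N$. So it suffices to prove them along the subsequences of Lemma \ref{lem-rigid}. There they follow from Proposition \ref{prop-main} with $c=0$, applied conditionally on the spectra of the fields. \qed

\section{Proof of Theorem \ref{Thm-2}}\label{sec-proof2}

We again use Lemma \ref{lem-rigid} and condition on the spectra. The joint law of finitely many Airy points has a density, and all $Z_x$ are positive. Hence the numbers $\alpha(i)=\sum_xZ_x\fa^x_{i_x}$ are almost surely distinct. Each $i(k)$ is then eventually independent of $N$.

Let $P$ be either $P^x_j$ or the projection onto $v_{i(l)}$. In the first case put $\pi(i)=Z_x\one\{i_x=j\}$. In the second case put $\pi(i)=Z\one\{i=i(l)\}$. Proposition \ref{prop-main} applies to $H_N+\sigma\delta P$ for every real $\sigma$. Indeed, in the first case we have moved $\lambda^x_j$ by $\sigma\delta$, which preserves admissibility. In the second case we have set $c_{i(l)}=\sigma$. In both cases $\alpha(i)$ becomes $\alpha(i)+\sigma\pi(i)$.

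Let $S_k(\sigma)$ be the sum of the $k$ largest eigenvalues of $\delta^{-1}(H_N-E_*)+\sigma P$. For small $|\sigma|$ the first $k$ multi-indices are unchanged, so
\[
 S_k(\sigma)-S_k(0)\longrightarrow\sigma\sum_{n\le k}\pi(i(n))\quad\text{in probability.}
\]
On the other hand, Ky Fan's variational principle gives
\[
 S_k(\sigma)-S_k(0)\ge\sigma\sum_{n\le k}\la\varphi_n,P\varphi_n\ra .
\]
Using both signs of $\sigma$, we obtain $\sum_{n\le k}\la\varphi_n,P\varphi_n\ra\to\sum_{n\le k}\pi(i(n))$ in probability. Subtracting the same statement for $k-1$ proves the theorem. \qed

\section{Open questions and perspectives}\label{sec-open}

(1) What happens at strong coupling? The mechanism does require a bound on the couplings. For two sites and one interaction of strength $t$, the limiting spectral law is the free convolution of $\mu*\mu$ with a semicircle law. Its subordination function \cite{Bi} gives $Z=Z_1=Z_2=1-t^2\theta$ when $t^2\theta<1$, and shows that $h_*$ has no eigenvector at $E_*$ when $t^2\theta>1$. We do not know the critical coupling of a long chain, nor its edge statistics beyond that coupling.

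(2) Can the fields be removed? The chain $\sum_xX_{\{x,x+1\}}$ that motivates \cite{CY} is not covered by our theorems. There, every second bond could take the role of the fields. It would be interesting to know whether long chains with equal couplings dimerize in this way.

(3) How fast can the number of sites grow with $N$? Condition \eqref{eq-hyp} and the bound $Z_x\ge5/9$ are uniform in $m$, but our error terms are not.

(4) How far into the spectrum do the multi-indices $i(k)$ label the eigenvectors? We have treated fixed $k$ only. At the next order in $N$, the energies of different sites should interact, and one would like to locate the crossover to Wigner--Dyson statistics.

\end{document}
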